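# A Short Proof of the Mistake Bound for Robust Online Voltage Control

Claude

*Autonomous unpublished manuscript*

## Abstract

Yeh, Yu, Shi and Wierman bounded the number of voltage limit violations made by an online controller on a linearized grid of unknown topology. Their proof relies on a general reduction from control to model chasing and on the Manselli–Pucci theorem on self-contracted curves. We give a short, self-contained proof that invokes neither result. We keep their three assumptions and their controller, including their requirement that slack be used only when the control problem is infeasible. For every grid with $n\ge2$ branch buses we recover their bound, and we reduce its dependence on $m=n(n+1)/2$ from order $m\cdot m^{m/2}$ to order $m\cdot 8^{m/2}$. For $n=1$ their constant vanishes and the printed bound is false. We give a counterexample and a correction.

## 1 Introduction

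A voltage controller adjusts reactive power so that the voltages of a distribution grid stay within a safe range. The effect of an adjustment depends on the topology and line parameters, which the operator may not know. Yeh, Yu, Shi and Wierman [1] proposed a controller for this situation. At each step it projects its grid model onto the set of models that agree with the measurements, and then it acts on that model with a safety buffer.

Their main theorem assumes linearized dynamics, bounded noise, a compact convex set of candidate models, and enough reactive power capacity. It bounds the number of violations by a linear function of the diameter of the candidate set.

The proof in [1] has several layers. It verifies the hypotheses of a general theorem of Ho et al. [3] on online control of nonlinear systems. One hypothesis is a competitive ratio for greedy projection, which comes from Argue et al. [4]. That ratio is in turn deduced from a theorem of Manselli and Pucci [5] on the length of steepest descent curves.

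### 1.1 Contributions

We replace this chain, under the same assumptions, by two direct arguments.

First, whenever the control problem is feasible, a violation forces the very next model update to be long. This takes one triangle inequality, and it replaces the framework of [3].

Second, the updates have bounded total length. The geometric core is a lower bound on the size of a cone, which we obtain from one double integral. We need no curves, nets, spherical caps or surface area formulas. The only property of projection that we use is its first-order optimality condition.

The result, Theorem 1, contains the main theorem of [1] for all $n\ge2$ and corrects it for $n=1$. It also gives a bound that is quadratic in the diameter and has no dimension factor.

### 1.2 Related Work

The journal version [2] of [1] gains a factor of two and allows an unknown noise level. Its analysis of the projection rule still passes through [3, 4].

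Measuring progress by the mean width of the remaining path is an idea of Manselli and Pucci [5]. It was developed by Daniilidis et al. [6] and by Gupta, Balakrishnan and Ramdas [7]. From this literature we take that potential and the observation that directions to later points make no obtuse angles. Richtárik and Li [8] recently gave a direct length bound for self-contracted sequences. They also pair a linear step count with a dimension-free quadratic one, for a different algorithm.

The usual next step in this literature is to find a central direction in a cone and estimate a spherical cap around it. Our Lemma 2 replaces that step. It combines Moreau's decomposition [9] with the convolution argument of Rogers and Shephard [10], and we prove what we need of both.

Argue et al. [4] announce work of Angel, Bubeck and Nazarov giving single-exponential upper and lower bounds for greedy projection. We have not seen their proof, which may overlap with ours and may give a better base. We therefore claim no priority for the exponential rate.

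Counting long corrections by a decreasing squared distance is classical. It appears in the perceptron bound [11] and in Yakubovich's method of recursive aim inequalities in adaptive control [12].

## 2 Model

We use the linearized model of [1] with $n$ branch buses. The squared voltage magnitudes $v(t)\in\mathbb R^n$ obey

$$v(t+1)=X^\star q^c(t)+v^{\rm par}(t),\qquad t\ge0. \tag{1}$$

Here $X^\star$ is an unknown symmetric matrix and $v^{\rm par}(t)$ is exogenous. The controlled reactive power $q^c(t)$, including $q^c(0)$, lies in a box $[\underline q,\overline q]$ with $\underline q\ne\overline q$. For $t\ge1$, put $u(t)=q^c(t)-q^c(t-1)$ and $w(t)=v^{\rm par}(t)-v^{\rm par}(t-1)$, so that

$$v(t+1)=v(t)+X^\star u(t)+w(t).$$

Write $B(k)=[\underline v+k\mathbf 1,\ \overline v-k\mathbf 1]$ for the box of safe voltages shrunk by $k$. A *violation* is a time $t\ge1$ with $v(t)\notin B(0)$. We count $t=1$, although the controller has no influence on $v(1)$.

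Symmetric matrices carry the norm $\|A\|_\triangle=(\sum_{i\le j}A_{ij}^2)^{1/2}$. This makes them a Euclidean space of dimension $m=n(n+1)/2$. By symmetry, the entries of any row of $A$ occupy distinct positions of the upper triangle. Cauchy–Schwarz therefore gives

$$\|Au\|_\infty\le\|A\|_\triangle\|u\|_2. \tag{2}$$

## 3 Robust Online Voltage Control

### 3.1 Algorithm

The controller of [1] is given sets $\mathcal X$ and $\mathcal V^{\rm par}$, constants $\eta\ge0$ and $\epsilon>0$, a nominal voltage $v^{\rm nom}$, and positive semidefinite cost matrices $P_v,P_u$. Its robustness margin is

$$\rho=\frac{\epsilon}{2\|\overline q-\underline q\|_2}.$$

The *consistent set* $P_t$ consists of all $X\in\mathcal X$ such that, for $1\le s\le t$,

$$\|v(s+1)-v(s)-Xu(s)\|_\infty\le\eta,\qquad v(s+1)-Xq^c(s)\in\mathcal V^{\rm par}.$$

**Algorithm 1** ([1]). For $t=1,2,\dots$:

1. *Model selection (SEL).* If $t=1$, take any $\hat X_1\in\mathcal X$. Otherwise let $\hat X_t$ be the point of $P_{t-1}$ nearest to $\hat X_{t-1}$ in $\|\cdot\|_\triangle$.
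2. *Control ($\Pi$).* Let $u(t)$ minimize $\|v(t)+\hat X_tu-v^{\rm nom}\|_{P_v}^2+\|u\|_{P_u}^2$, where $\|y\|_P^2=y^\top Py$, subject to
$$q^c(t-1)+u\in[\underline q,\overline q],\qquad v(t)+\hat X_tu\in B(\eta+\rho\|u\|_2). \tag{3}$$
If (3) is infeasible, relax its second constraint with a penalized slack variable.
3. Apply $u(t)$ and observe $v(t+1)$.

Trying (3) without slack first is the convention that [1, §3.1] requires for its theorem.

### 3.2 Assumptions

We use the following hypotheses of [1].

**Assumption 1.** For all $t\ge1$, $\|w(t)\|_\infty\le\eta$.

**Assumption 2.** $\mathcal X$ is a compact convex set of symmetric matrices, and $X^\star\in\mathcal X$.

**Assumption 3.** $\mathcal V^{\rm par}$ is compact and convex, and contains $v^{\rm par}(t)$ for all $t\ge0$. For every $y\in\mathcal V^{\rm par}$ and $X\in\mathcal X$, some $q\in[\underline q,\overline q]$ satisfies $Xq+y\in B(\eta+\epsilon)$.

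In [1] the matrices in $\mathcal X$ are also positive semidefinite and entrywise nonnegative. The proof does not need this.

### 3.3 Main result

**Theorem 1 (Main Result).** *Put*

$$R=\frac{\operatorname{diam}(\mathcal X)}{\rho},\qquad \Lambda=\frac m2\,8^{m/2},\qquad \gamma=\pi(m-1)m^{m/2}.$$

*Under Assumptions 1–3, the number $N$ of violations of Algorithm 1 satisfies*

$$N\le 1+R+\min\{\Lambda R,\ R^2\}. \tag{4}$$

*In particular, $N\le4\gamma R+1$ if $n\ge2$, and $N\le4R+1$ if $n=1$.*

The bound $4\gamma R+1$ is Theorem 1 of [1]. When $n=1$ we have $\gamma=0$, and Section 5 shows that this bound can then fail.

## 4 Proofs

Identify the symmetric matrices with $\mathbb R^m$, and write $|\cdot|$ for the norm. Put

$$x_t=\hat X_t,\qquad d_t=x_{t+1}-x_t,\qquad D=\operatorname{diam}(\mathcal X).$$

The sets $P_t$ are closed, convex and nested, and they all contain $X^\star$. Hence SEL is well defined. Recall that the projection $p$ of a point $x$ onto a closed convex set $C$ satisfies

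$$\langle p-x,\ y-p\rangle\ge0\qquad\text{for all }y\in C. \tag{5}$$

Throughout, $g$ is a random vector in $\mathbb R^m$ with density $c\,e^{-|x|}$, where $c$ is the normalizing constant. It has the same law as $-g$. Polar coordinates give $\mathbb E|g|=\Gamma(m+1)/\Gamma(m)=m$.

We first bound the movement of the estimates.

**Lemma 1 (SEL has bounded movement).** *We have $\sum_t|d_t|^2\le D^2$ and $\sum_t|d_t|\le\Lambda D$.*

*Proof.* Fix a horizon $T$. For $t<s\le T$ we have $x_s\in P_t$, so (5) gives

$$\langle d_t,\ x_s-x_t\rangle\ge|d_t|^2. \tag{6}$$

Equivalently, $|x_s-x_{t+1}|^2\le|x_s-x_t|^2-|d_t|^2$. Taking $s=T$ and summing over $t<T$ proves the first bound. Iterating the same inequality gives $|x_s-x_r|\le|x_s-x_t|$ for $t<r\le s$, and hence

$$2\langle x_r-x_t,\ x_s-x_t\rangle=|x_r-x_t|^2+|x_s-x_t|^2-|x_s-x_r|^2\ge0.$$

By Lemma 2 below, the cone

$$K_t=\{y:\langle y,\ x_s-x_t\rangle\ge0\text{ for all }t<s\le T\}$$

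therefore has $\mathbb P(g\in K_t)\ge8^{-m/2}$.

Let $h_t(g)=\min_{t\le s\le T}\langle g,x_s\rangle$, which is nondecreasing in $t$. Suppose that $t<T$ and $d_t\ne0$, and let $\lambda\ge0$. If $g\in K_t+\lambda d_t/|d_t|$, then (6) gives $\langle g,x_s-x_t\rangle\ge\lambda|d_t|$ for all $t<s\le T$. In that case $h_{t+1}(g)-h_t(g)\ge\lambda|d_t|$. A translation of length $\lambda$ multiplies the density by at least $e^{-\lambda}$, so

$$\mathbb P\big(h_{t+1}(g)-h_t(g)\ge\lambda|d_t|\big)\ge e^{-\lambda}\,8^{-m/2}.$$

Integrating over $\lambda\ge0$ gives $\mathbb E[h_{t+1}(g)-h_t(g)]\ge8^{-m/2}|d_t|$. This also holds when $d_t=0$. Now sum over $t<T$. Since $g$ is symmetric and $h_T$ is linear,

$$8^{-m/2}\sum_{t<T}|d_t|\ \le\ -\mathbb E\,h_1(g)\ =\ \tfrac12\,\mathbb E\max_{r,s\le T}\langle g,\ x_r-x_s\rangle\ \le\ \tfrac12\,mD.$$

Letting $T\to\infty$ proves the second bound. ∎

**Lemma 2 (Duals of acute sets are large).** *Suppose that all inner products between vectors of $S\subset\mathbb R^m$ are nonnegative. Then $K=\{y:\langle y,\sigma\rangle\ge0\text{ for all }\sigma\in S\}$ satisfies $\mathbb P(g\in K)\ge8^{-m/2}$.*

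*Proof.* Let $C$ be the closed convex cone generated by $S$. By hypothesis $C\subseteq K$. Given $z\in\mathbb R^m$, let $b$ be the projection of $-z$ onto $C$, and put $a=b+z$. In (5), the choices $y=b+\sigma$ with $\sigma\in S$ give $a\in K$. The choice $y=0$ gives $\langle a,b\rangle\le0$, so $|a|^2+|b|^2\le|z|^2$. Thus

$$z=a-b,\qquad a,b\in K,\qquad |a|+|b|\le\sqrt2\,|z|.$$

In particular the convex cone $K$ spans $\mathbb R^m$. It therefore has an interior point, and $p=\mathbb P(g\in K)$ is positive.

For each $y\in K$, the point $x=a+y$ lies in $K\cap(K+z)$ and satisfies

$$|x|+|x-z|=|a+y|+|b+y|\le\sqrt2\,|z|+2|y|.$$

Write $p^2$ as an integral over pairs $(x,x-z)\in K\times K$, and apply this estimate for each fixed $z$:

$$p^2=\int_{\mathbb R^m}\int_{K\cap(K+z)}c^2e^{-|x|-|x-z|}\,dx\,dz\ \ge\ \int_{\mathbb R^m}c\,e^{-\sqrt2|z|}\,dz\int_Kc\,e^{-2|y|}\,dy.$$

By scaling, the last two integrals equal $2^{-m/2}$ and $2^{-m}p$. Dividing by $p$ finishes the proof. ∎

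We now turn to the controller. Part (a) of the next lemma follows the feasibility argument of [1]. Part (b) compares the current estimate with the next estimate, which ties each violation to a single step of SEL.

**Lemma 3 ($\Pi$ is safe unless SEL moves far).**

*(a) The constraints (3) are feasible at every $t\ge2$. If $R\le1$, they are also feasible at $t=1$.*

*(b) If (3) is feasible at time $t$ and $|d_t|\le\rho$, then $v(t+1)\in B(0)$.*

*Proof.* (a) Take $X=\hat X_t$ if $t\ge2$, and $X=X^\star$ if $t=1$. In both cases $v(t)-Xq^c(t-1)\in\mathcal V^{\rm par}$ and $\|X-\hat X_t\|_\triangle\le\rho$. By Assumption 3 there is $q\in[\underline q,\overline q]$ such that $u=q-q^c(t-1)$ satisfies $v(t)+Xu\in B(\eta+\epsilon)$. Since $2\rho\|u\|_2\le\epsilon$, inequality (2) gives

$$v(t)+\hat X_tu\in B(\eta+\epsilon-\rho\|u\|_2)\subseteq B(\eta+\rho\|u\|_2).$$

(b) Since $\hat X_{t+1}\in P_t$, the triangle inequality and (2) give

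$$\|v(t+1)-v(t)-\hat X_tu(t)\|_\infty\le\eta+\|(\hat X_{t+1}-\hat X_t)u(t)\|_\infty\le\eta+\rho\|u(t)\|_2.$$

The right side is the buffer imposed in (3), so $v(t+1)\in B(0)$. ∎

*Proof of Theorem 1.* By Lemma 3, every violation is of one of three kinds.

- It occurs at time $1$.
- It occurs at time $2$, after (3) was infeasible at time $1$. This requires $R>1$, so it contributes at most $R$.
- It occurs at a time $t+1$ with $|d_t|>\rho$. By Lemma 1 there are at most $\min\{\Lambda R,R^2\}$ such times.

This proves (4). It remains to compare constants.

If $n\ge2$, then $m/2\le m-1$. The inequality $\ln y\le y/e$ gives $(8/m)^{m/2}\le e^{4/e}<2\pi$. Hence $\Lambda\le2\gamma$. Since also $1\le2\gamma$, we get $N\le1+(1+\Lambda)R\le1+4\gamma R$.

If $n=1$, then $1+\Lambda=1+\sqrt2<4$. ∎

**Remark.** For known $\eta$, the journal version [2] doubles the margin to $\rho=\epsilon/\|\overline q-\underline q\|_2$. Lemmas 1 and 3(b) are unaffected. For $t\ge2$, the proof of Lemma 3(a) has $X=\hat X_t$ and so needs only $\rho\|u\|_2\le\epsilon$. With this margin, at most $1+\Lambda R\le1+2\gamma R$ violations occur at times $t\ge2$. This matches the constant that [2] gives for the projection rule.

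## 5 Case Study

We show that the case $n=1$ needs the correction made in Theorem 1. There the bound $4\gamma R+1$ would allow only one violation.

Measure voltages relative to $v^{\rm nom}$, which does not affect the algorithm, and take

$$\mathcal X=[1,9],\quad X^\star=1,\quad[\underline v,\overline v]=[-2,2],\quad[\underline q,\overline q]=[-5,0],\quad\mathcal V^{\rm par}=[3,5].$$

Let $\eta=\epsilon=1$, so that $\rho=1/10$. Let $P_v=1$, $P_u=0$, $q^c(0)=0$ and $\hat X_1=9$. The exogenous terms are $v^{\rm par}(0)=3$, $v^{\rm par}(1)=10/3$, and $v^{\rm par}(t)=13/3$ for $t\ge2$. Assumptions 1 and 2 are immediate, and Assumption 3 holds with $q=-y/X$.

By (1), $v(1)=3$. The only action of zero cost is $u(1)=-1/3$. It satisfies (3) and yields $v(2)=3$.

Now $P_1=[1,3]$, so $\hat X_2=3$. The only action of zero cost is $u(2)=-1$. It satisfies (3) and yields $v(3)=3$.

Thus times $1$, $2$ and $3$ are all violations. The printed bound fails whether or not the initial state is counted.

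## 6 Conclusion

The mistake bound of [1], corrected at $n=1$, follows from two elementary facts. Apart from the first two times, each violation forces a long projection step. The projection steps have bounded total length, because a set with no obtuse angles has a large dual cone. The second fact uses nothing about power grids, and we have not determined whether the structure of the voltage constraints permits a smaller coefficient in the linear bound.
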